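# Efficient estimation of marginal treatment effects with weak instruments: a sharp threshold under monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic instrument may move the probability of treatment by only a few percentage points, leaving little information on how treatment effects vary with selection. We determine how much information can be recovered in the polynomial marginal treatment effects model of Patel, DiTraglia and Burgess (2026). Their efficiency results concern a regression estimand at a fixed distribution. We derive the efficiency bound of the selection model itself, which can be smaller by an unbounded factor. With discrete covariates, we attain it under a propensity score that is monotone in the instrument but need not be continuous. Let $\kappa$ be the concentration parameter of the model. Our estimator is uniformly efficient when $\kappa/\log n\to\infty$, and no estimator has this property under a weaker growth condition. For the linear model, the minimax error is of exact order $\min\{1,\kappa^{-1/2}+\sqrt{\log n}/\kappa\}$.

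## 1 Introduction

Whether a public health intervention should target heavy drinkers depends on whether the people most inclined to drink are also those most harmed by it. The marginal treatment effects framework (MTE; Heckman and Vytlacil, 1999, 2005) addresses such questions with an instrumental variable. Genetic risk scores are natural candidates, but they explain little of the variation in treatment choice.

Patel, DiTraglia and Burgess (2026), henceforth PDB, study this problem with polynomial potential outcome means and an unknown monotone propensity score. Their Propositions 1 and 2 concern efficient estimation of the coefficients in a regression of the outcome on powers of the propensity score, and of four treatment effects built from them. Two questions remain. First, their bound is for a regression coefficient in an unrestricted model, so it does not exploit the assumptions that give the coefficient its causal meaning. Second, it holds the distribution fixed, and so cannot say how weak the instrument may be.

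Several ingredients for an answer are known. Carneiro and Lee (2009) and Brinch, Mogstad and Wiswall (2017) use treated and untreated outcomes separately, and the latter show that this requires less instrument variation. Sasaki and Ura (2023) develop orthogonal scores for policy effects under strong identification. Xu (2020) and Otsu, Shinoda and Xu (working paper) use isotonic first stages. The closest work on weak instruments is Ren (2026), who constructs MTE confidence sets that are valid at any strength, for an instrument with a fixed finite support. Our subject is optimal estimation, and the instrument may have any distribution on the real line.

We first obtain an efficiency bound for the selection model that remains valid as the instrument weakens. If the propensity score varies on a scale $\delta$, the bound for the slope of a linear MTE is $O(\delta^{-2})$, whereas the variance in PDB is at least of order $\delta^{-4}$. Our main result is that, for every polynomial degree, the bound is uniformly attainable if and only if the concentration parameter grows faster than $\log n$. For the linear model we also find the minimax rate at all strengths. There, uniform consistency is possible exactly when the concentration parameter grows faster than $\sqrt{\log n}$.

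One instrument with an unknown monotone effect thus behaves like about $\log n$ instruments. The second threshold parallels the $\sqrt K$ threshold for $K$ instruments in linear models (Chao and Swanson, 2005; Mikusheva and Sun, 2022). It also parallels the detection boundary for monotone signals in Wei, Wainwright and Guntuboyina (2019), whose use of priors spread over geometric scales we adapt.

All proofs appear in the Supplementary Material.

## 2 Model and Estimands

### 2.1 Model

We observe $n$ independent copies of an outcome $Y=Y_A$, a binary treatment $A$, covariates $X$ and a real instrument $Z$. The covariates may be absent. If present, they lie in a fixed bounded set $\mathcal X$ that is not contained in a hyperplane. Following PDB, assume

$$A=1\{V<\pi(X,Z)\},\qquad V\mid X\sim U(0,1),\tag{1}$$

$$Z\text{ is independent of }(Y_0,Y_1,V)\text{ given }X,\tag{2}$$

$$E[Y_a\mid X=x,V=v]=b(x,v)'\beta_a,\qquad a=0,1.\tag{3}$$

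Here $0<\pi<1$, and $\pi(x,\cdot)$ is monotone in a direction that is unknown and may depend on $x$. For a fixed $S\ge1$, the basis $b$ is either $(1,x',v,\dots,v^S)'$ or $(1,x')'\otimes(1,v,\dots,v^S)'$. Write $\beta=(\beta_0',\beta_1')'\in\mathbb R^d$. The parameter $\gamma$ of PDB is a linear function of $\beta$.

Let $p_1=p$, $p_0=1-p$ and $\Pi(p)=\operatorname{diag}(p_0,p_1)$. Define the $2\times d$ matrices

$$M(x,p)=\operatorname{diag}\Big(\int_p^1b(x,v)'dv,\ \int_0^pb(x,v)'dv\Big),\qquad B=\Pi^{-1}M.$$

The entries of $B$ are polynomials of degree at most $S$ in $p$. The vector $\mu=(\mu_0,\mu_1)'=B\beta$ contains the outcome means of the untreated and the treated. Omitted arguments are $(X,\pi(X,Z))$, and a dot denotes $\partial/\partial p$. We measure instrument strength by the concentration parameter

$$\kappa=n\lambda_{\min}(G),\qquad G=E[B'\Pi B].$$

Let $\mathcal M(L)$, for $L\ge1$, be the class of laws satisfying (1)–(3) and

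$$|\beta|\le L,\quad E[Y_a^4\mid X,V]\le L,\quad \operatorname{var}(Y_a\mid X,V)\ge1/L,\quad E[B'B]\preceq LG.\tag{4}$$

The last condition is an averaged form of overlap. It holds if $1/L\le\pi\le1-1/L$, and it holds for some $L$ at every law with nonsingular $G$. For $S=1$ without covariates, $\kappa$ has the order of $n\operatorname{var}(\pi)$. Throughout, the law may change with $n$, so a limit that holds along all sequences holds uniformly.

### 2.2 Marginal Treatment Effects and Target Estimands

The MTE is $\theta_{\rm MTE}(x,v)=b(x,v)'(\beta_1-\beta_0)$. Since $EY_a=\int_0^1b(EX,v)'\beta_a\,dv$, the average effects on the population, the treated and the untreated are identified as

$$\theta_{\rm ATE}=EY_1-EY_0,\qquad \theta_{\rm ATT}=\frac{EY-EY_0}{EA},\qquad \theta_{\rm ATU}=\frac{EY_1-EY}{1-EA}.$$

Average selection on gains is $\theta_{\rm ASG}=\theta_{\rm ATT}-\theta_{\rm ATU}$. Our fifth target is the coefficient $\zeta$ of $v^S$ in $E[Y_1-Y_0\mid V=v]$, which is the MTE slope when $S=1$.

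Each target has the form $\theta=\Psi(\nu,\beta)$, where $\nu=EU$ and $U=(Y,A,X')'$. The map $\Psi$ is smooth, since (4) gives $1/L\le EA\le1-1/L$. It is linear in $(EY,\beta)$.

## 3 Efficient Estimation and Inference

### 3.1 The Efficiency Bound

Put $\mathbf y=((1-A)Y,AY)'$, $\mathbf 1=(1,1)'$ and $D(a,x,p)=M(x,p)+(a-p)\dot M(x,p)$. The residual

$$\rho=\mathbf y-D(A,X,\pi)\beta=\Pi(A)(Y\mathbf 1-\mu)-(A-\pi)\Pi\dot\mu$$

has mean zero given $(X,Z)$. Let $N=\operatorname{diag}(\sigma_0^2,\sigma_1^2)$, where $\sigma_0^2(x,p)=\operatorname{var}(Y_0\mid X=x,V\ge p)$ and $\sigma_1^2(x,p)=\operatorname{var}(Y_1\mid X=x,V<p)$. Both lie in $[1/L,L]$. Define

$$W=\{N+p(1-p)\Pi\dot\mu\dot\mu'\}^{-1},\qquad \psi=B'W\rho,\qquad \mathcal I=E[\psi\psi']=E[B'W\Pi B].\tag{5}$$

For the targets, let $\Lambda$ be the coefficient matrix in the conditional regression of $U$ on $\rho$. Its rows for $X$ vanish, and those for $A$ and $Y$ are

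$$\lambda_A'=-p(1-p)\dot\mu'W,\qquad \lambda_Y'=\mathbf 1'+\theta_{\rm MTE}(x,p)\lambda_A'.\tag{6}$$

Writing $\Psi_\nu,\Psi_\beta$ for the gradients of $\Psi$, set $\tilde U=U-\nu-\Lambda\rho$, $J=E[\Lambda M]$ and

$$\omega=\Psi_\beta+J'\Psi_\nu,\qquad \phi=\Psi_\nu'\tilde U+\omega'\mathcal I^{-1}\psi,\qquad \mathcal V=E\phi^2=E(\Psi_\nu'\tilde U)^2+\omega'\mathcal I^{-1}\omega.$$

These are the formulas suggested by the conditional moment theory of Chamberlain (1992) and Brown and Newey (1998). It remains to show that monotonicity and the latent structure in (1)–(2) give no further information, even as $\mathcal I$ degenerates. For this lower bound only, we use an interiority condition.

**(I)** The variable $Y_a$ has a conditional density $f_a(y\mid x,v)$ with respect to a $\sigma$-finite measure. For every $T$ there is $C_T$, independent of $n$, with $f_a(y\mid x,v)\le C_Tf_a(y\mid x,v')$ for all $a,x,v,v'$ and $|y|\le T$.

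Under (4), both normal errors and binary outcomes satisfy (I).

**Proposition 1 (Efficiency bound).** *Let $P_n\in\mathcal M(L)$ satisfy (I) and $\kappa\to\infty$. There are laws $P_{n,h}\in\mathcal M(2L)$, $h\in\mathbb R^d$, with $\kappa(P_{n,h})/\kappa(P_n)\to1$, such that for every estimator $\tilde\beta$ and bounded continuous bowl-shaped loss $\ell$,*

$$\sup_{F\text{ finite}}\liminf_n\max_{h\in F}E_{P_{n,h}}\ell\big((n\mathcal I)^{1/2}\{\tilde\beta-\beta(P_{n,h})\}\big)\ge E\ell(N(0,I_d)).$$

*The same holds for each target $\theta$, with $h\in\mathbb R$ and scaling $(n/\mathcal V)^{1/2}$.*

**Proposition 2 (Gain over the pooled regression).** *Let $S=1$, let $X$ be binary or absent, and let $\pi=\bar\pi(X)+\delta Z$ with $0<\bar\pi<1$. Fix the law of $(X,Z)$, with $Z$ bounded and taking at least three values in each covariate cell. As $\delta\to0$ within $\mathcal M(L)$, every target has $\mathcal V=O(\delta^{-2})$. The influence functions of PDB for the slope, ATT, ATU and ASG have variance at least $c\delta^{-4}$, for some $c>0$.*

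For example, take no covariates, $\beta=0$, constant outcome variance $\sigma^2$ and $\pi=1/2+\delta Z$, with $Z$ symmetric and of unit variance. The variance in PDB and the bound for the slope are

$$\frac{4\sigma^2}{\delta^4\operatorname{var}(Z^2)}\qquad\text{and}\qquad\frac{16\sigma^2}{\delta^2(1-4\delta^2)}.$$

Their ratio is $49.5$ when $\delta=0.05$ and $\operatorname{var}(Z^2)=2$. The pooled regression must estimate a curvature, while each separate mean requires only a slope. This gain relies on (3) holding for both potential outcomes.

One correction is relevant to the comparison. With $r$ denoting their regressor vector, Lemma 4 of PDB differentiates $rr'$ as $2\dot rr'$ in place of $\dot rr'+r\dot r'$. Under (1)–(3), the corrected influence function for their regression estimand is $E[rr']^{-1}r\mathbf 1'\rho$. Proposition 2 applies to both versions.

### 3.2 Estimation of Individual MTE Parameters

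From now on $\mathcal X$ is finite, as in the simulation and application of PDB, and $L$ is known. We estimate optimal instruments by sample splitting, as in Chen, Chen and Lewis (2020). Two features make this work under weak instruments. Powers of $\pi$ in the residual are estimated almost without bias from neighbouring observations, and the isotonic fit enters only the instruments.

*Folds.* Sort each covariate cell by $Z$, breaking ties by index, and assign observations alternately to two folds. The ordered observations in one cell and one fold form a *chain*. The *partner* $i^*$ of $i$ is its predecessor in the cell, or its successor if $i$ is first. It lies in the other fold. The *window* of $i$ consists of its

$$m=S+\lceil\sqrt{\log n}\rceil$$

predecessors in its own chain, padded with $(A,Y)=(0,0)$ if necessary.

*Regressors.* Let $T_i$ be the number treated in the window of $i$. Obtain $\hat D_i$ from the polynomial $p\mapsto D(A_i,X_i,p)$ by the classical substitution

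$$p^k\ \longmapsto\ \frac{T_i(T_i-1)\cdots(T_i-k+1)}{m(m-1)\cdots(m-k+1)}.\tag{7}$$

For $d\times2$ instrument matrices $H_i$, define

$$\hat\beta(H)=\Big(\sum_iH_i\hat D_i\Big)^{-1}\sum_iH_i\mathbf y_i,\tag{8}$$

with value zero if the matrix is singular.

*Propensity scores.* On each chain, add the nondecreasing and nonincreasing least squares fits of $A$, subtract the chain mean, and clip to $[0,1]$. Let $\hat\pi_i$ be the resulting value at $i^*$.

*Weights.* On each fold, compute a pilot estimate by treating that fold as the whole sample, applying (8) with $H_i=B(X_i,\hat\pi_i)'$, and projecting on $\{|\beta|\le L\}$. Obtain $\hat W_i$ and $\hat\Lambda_i$ from (5)–(6) by three substitutions:

- for $\beta$, the pilot from the fold of $i^*$;
- for $p$, the fraction treated in the window of $i^*$;
- for $\sigma_a^2$, the empirical variance of arm $a$ in that window, clipped to $[1/L,L]$.

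Any undefined probability or variance estimate is set to $1/2$ or $1$, respectively.

Our estimator $\hat\beta$ is (8) with $H_i=B(X_i,\hat\pi_i)'\hat W_i$. Put $\hat{\mathcal I}=n^{-1}\sum_iH_i\hat D_i$.

**Proposition 3 (Uniformly efficient MTE parameter estimates).** *Along every sequence in $\mathcal M(L)$ with $\kappa/\log n\to\infty$,*

$$(n\mathcal I)^{1/2}(\hat\beta-\beta)=(n\mathcal I)^{-1/2}\sum_i\psi_i+o_p(1)\Rightarrow N(0,I_d),\qquad \mathcal I^{-1/2}\hat{\mathcal I}\mathcal I^{-1/2}\to_pI_d.$$

### 3.3 Estimation of Target Estimands

Let $\hat U_i=U_i-\hat\Lambda_i(\mathbf y_i-\hat D_i\hat\beta)$, let $\hat\nu$ be their average, and set $\hat\theta=\Psi(\hat\nu,\hat\beta)$. With gradients evaluated at $(\hat\nu,\hat\beta)$, define $\hat J=n^{-1}\sum_i\hat\Lambda_i\hat D_i$, $\hat\omega=\hat\Psi_\beta+\hat J'\hat\Psi_\nu$ and

$$\hat{\mathcal V}=n^{-1}\sum_i\{\hat\Psi_\nu'(\hat U_i-\hat\nu)\}^2+\hat\omega'\hat{\mathcal I}^{-1}\hat\omega.$$

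**Proposition 4 (Uniformly efficient target estimates).** *Under the conditions of Proposition 3, each of the five targets satisfies*

$$(n/\mathcal V)^{1/2}(\hat\theta-\theta)=(n\mathcal V)^{-1/2}\sum_i\phi_i+o_p(1)\Rightarrow N(0,1),\qquad \hat{\mathcal V}/\mathcal V\to_p1.$$

Wald intervals therefore have uniformly correct asymptotic coverage. By Le Cam's third lemma, the two expansions give equality in Proposition 1.

For continuous covariates, both conclusions hold at a fixed law with nonsingular $G$ under the usual conditions of Chernozhukov et al. (2018). Take a cross-fitted $\hat\pi\in[0,1]$ with $L^2$ error $o_p(n^{-1/4})$, bounded and $L^2$-consistent cross-fitted $\hat W,\hat\Lambda$, and $\hat D_i=D(A_i,X_i,\hat\pi_i)$. The error in $\hat D_i$ is then $O(|\hat\pi_i-\pi_i|)$, with conditional mean $O(|\hat\pi_i-\pi_i|^2)$. This replaces Lemma 1 in the proofs, and the assumed consistency replaces Lemmas 3 and 4.

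## 4 Sharp Limits on Instrument Strength

The logarithm in Propositions 3 and 4 cannot be removed. Let $\mathcal M_n(k)=\{P\in\mathcal M(L):\kappa\ge k\}$.

**Proposition 5 (Efficiency threshold and minimax rate).** *Let $L\ge2S+1$ and let $\theta$ be any of the five targets. There are $c,c_*>0$ such that the following hold whenever $1\le k_n\le c_*n$. Put*

$$r_n=\min\Big\{1,\ \frac1{\sqrt{k_n}}+\frac{\sqrt{\log n}}{k_n}\Big\}.$$

*(i) An estimator with $(n/\mathcal V)^{1/2}(\tilde\theta-\theta)\Rightarrow N(0,1)$ along every sequence $P_n\in\mathcal M_n(k_n)$ exists if and only if $k_n/\log n\to\infty$.*

*(ii) For every $S$,*
$$\liminf_n\inf_{\tilde\theta}\sup_{P\in\mathcal M_n(k_n)}P(|\tilde\theta-\theta|\ge cr_n)\ge1/3.$$

*(iii) If $S=1$, an estimator that does not depend on $k_n$ has error $O_p(r_n)$ uniformly over $\mathcal M_n(k_n)$, for $\beta$ and for all five targets.*

The linear model therefore has three regimes.

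| Instrument strength | What is uniformly possible |
|---|---|
| $k_n=O(\sqrt{\log n})$ | No consistent estimation |
| $k_n/\sqrt{\log n}\to\infty$, $k_n=O(\log n)$ | Error of order $\sqrt{\log n}/k_n$, but not efficiency |
| $k_n/\log n\to\infty$ | Efficient estimation and Wald inference |

*Table 1. Estimation in the linear MTE model with an unknown monotone propensity score.*

## 5 Conclusion

Using the full selection model can reduce the variance of MTE estimates by an unbounded factor when the instrument is weak. With discrete covariates, monotonicity of the propensity score suffices to realize this gain, and $\kappa/\log n\to\infty$ is the exact condition for doing so uniformly.

Our results are asymptotic, and we have not examined finite sample performance. For $S\ge2$, we do not know whether the lower bound in Proposition 5(ii) is attained when $k_n=O(\log n)$.

## References

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

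Brown, B. and W. Newey (1998). Efficient semiparametric estimation of expectations. *Econometrica* 66.

Carneiro, P. and S. Lee (2009). Estimating distributions of potential outcomes using local instrumental variables with an application to changes in college enrollment and wage inequality. *Journal of Econometrics* 149.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

Chao, J. and N. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Chen, J., D. Chen and G. Lewis (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Heckman, J. and E. Vytlacil (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *PNAS* 96.

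Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Otsu, T., K. Shinoda and M. Xu. Semiparametric and nonparametric instrumental variable estimation with first-stage isotonic regression. Working paper.

Patel, A., F. DiTraglia and S. Burgess (2026). Efficient semiparametric estimation of marginal treatment effects with genetic instrumental variables. arXiv:2603.08871.

Ren, M. (2026). Extrapolating LATE with weak IVs. arXiv:2512.23854.

Sasaki, Y. and T. Ura (2023). Estimation and inference for policy relevant treatment effects. *Journal of Econometrics* 234.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wei, Y., M. Wainwright and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones. *Annals of Statistics* 47.

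Xu, M. (2020). Learning on semiparametric models with monotone functions. Working paper, LSE.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics* 30.

# Supplementary Material

## Notation and Preliminaries

Constants $c,C>0$ depend only on $L,S,\mathcal X$ unless stated otherwise. We write $|\cdot|$ for the Frobenius norm and $\|w\|^2=\sum_i|w_i|^2$ for an array. A subscript $i$ denotes evaluation at observation $i$.

The second formula for $\rho$ gives

$$\Sigma:=\operatorname{var}(\rho\mid X,Z)=W^{-1}\Pi\preceq C\Pi,\qquad E[\rho(A-\pi)\mid X,Z]=-\pi(1-\pi)\Pi\dot\mu.$$

Together with $Y=\mathbf 1'\rho+\mathbf 1'M\beta+(A-\pi)\theta_{\rm MTE}$, these identities verify the two expressions for $\mathcal I$ and the formulas (6). Also

$$W\Pi=\Pi^{1/2}\{N+p(1-p)\Pi^{1/2}\dot\mu\dot\mu'\Pi^{1/2}\}^{-1}\Pi^{1/2},$$

so $cG\preceq\mathcal I\preceq CG$. By the Sherman–Morrison formula, each of $W-N^{-1}$, $\lambda_A$ and $\lambda_Y-\mathbf 1$ is $p(1-p)$ times a bounded Lipschitz function of $(p,\sigma_0^2,\sigma_1^2,\beta)$.

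Put $R=(nG)^{-1/2}$ and $Q_i=B_iR$. Then $|Q_i|\le C\kappa^{-1/2}$, and (4) gives $E\|Q\|^2\le Ld$. Hence $\sum_iE|Q_i|^4\le C/\kappa$. If $\kappa\to\infty$, Chebyshev's inequality yields

$$\|Q\|^2\le Ld+o_p(1),\qquad \sum_iQ_i'\Pi_iQ_i=I_d+o_p(1),\qquad \sum_iQ_i'W_i\Pi_iQ_i=nR\mathcal IR+o_p(1).\tag{9}$$

The total variation of $Q_i'\Pi_iQ_i$ along a sorted cell is at most $C/\kappa$. Its sum over either fold is therefore $I_d/2+o_p(1)$.

The *design* is $(X_i,Z_i)_{i\le n}$. Given the design, the folds are fixed and the observations are independent. An array is *cross-fitted* if its $i$th entry depends only on the design and the fold not containing $i$. Let $\tau_i$ be the maximum of $|\pi_j-\pi_i|$ over the window of $i$, with $\tau_i=1$ for a padded window. Monotonicity gives

$$\sum_i\tau_i\le Cm,\qquad \sum_i|\pi_{i^*}-\pi_i|\le C.\tag{10}$$

Each observation is the partner of at most two others. At most $|\mathcal X|$ observations have no partner, and their contributions are absorbed in the constants.

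## Useful Lemmas

**Lemma 1.** *Let $w_i$ be cross-fitted with $|w_i|\le\bar w$, and put $\hat\rho_i=\mathbf y_i-\hat D_i\beta$. Then*

$$\sum_iw_i(\hat\rho_i-\rho_i)=O_p(m^{-1/2}\|w\|+m\bar w),\qquad \sum_iw_i(\hat D_i-M_i)=O_p(\|w\|+m\bar w),$$

*and $\sum_iw_i\rho_i=O_p(\|w\Pi^{1/2}\|)$. Moreover, $\|\hat D-D\|^2=o_p(n)$.*

*Proof.* Work in one fold, conditionally on the design and the other fold. By the binomial theorem, (7) sends $(p-\pi_i)^k$ to

$$\Delta_{ik}=\binom mk^{-1}\sum_{\mathcal J}\prod_{j\in\mathcal J}(A_j-\pi_i),$$

where $\mathcal J$ runs over the $k$-subsets of the window. For $1\le k\le S+1$, we have $|E\Delta_{ik}|\le\tau_i$ and $E\Delta_{ik}^2\le C(m^{-k}+\tau_i)$. The second bound holds because any two distinct subsets leave an unpaired factor, whose mean is at most $\tau_i$ in absolute value.

Since $\dot D=(a-p)\ddot M$, Taylor's formula gives the exact identity

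$$\hat D_i-D_i=(A_i-\pi_i)\ddot M_i\Delta_{i1}+\sum_{k=2}^{S+1}c_{ik}(A_i)\Delta_{ik},$$

with bounded $c_{ik}$. The first terms are centred and uncorrelated across $i$. The remaining terms are $m$-dependent along a chain, with means $O(\tau_i)$ and second moments $O(m^{-2}+\tau_i)$. By (10),

$$E\Big|\sum_iw_i(\hat D_i-D_i)\Big|^2\le C\Big(\bar w\sum_i\tau_i\Big)^2+C\sum_i|w_i|^2(m^{-1}+m\tau_i)\le C(m^2\bar w^2+\|w\|^2/m).$$

The matrices $D_i-M_i$ are bounded, independent and centred. The $\rho_i$ are independent and centred, with variance at most $C\Pi_i$. Chebyshev's inequality in each fold gives the first three claims. The last follows from $E|\hat D_i-D_i|^2\le C(m^{-1}+\tau_i)$. ∎

**Lemma 2.** *Let $g_1,\dots,g_\ell$ be monotone and $0<\epsilon\le1/2$. Put $d_j=\min(j,\ell+1-j)$ and $h_j=\lfloor\epsilon d_j\rfloor$. Then*

$$\sum_j(g_{j+h_j}-g_{j-h_j})^2\le8\epsilon\sum_jg_j^2,\qquad \sum_j\frac1{h_j+1}\le\frac{2\log(e\ell)}\epsilon.$$

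*Proof.* Separating positive and negative parts and reversing the order if needed, it suffices to obtain the constant $4$ for nonnegative nonincreasing $g$. In that case

$$(g_{j-h_j}-g_{j+h_j})^2\le\sum_{l=j-h_j}^{j+h_j-1}(g_l^2-g_{l+1}^2).$$

If $l$ occurs in this sum, then $h_j\le\epsilon(l+h_j)$, so $h_j\le2\epsilon l$. Thus $l$ occurs for at most $4\epsilon l$ values of $j$. Summation by parts gives $\sum_{l<\ell}l(g_l^2-g_{l+1}^2)\le\sum_lg_l^2$, proving the first claim. The second follows from $h_j+1\ge\epsilon d_j$. ∎

The next lemma shows that isotonic regression estimates every polynomial of degree at most $S$ in $\pi$ with vanishing *relative* error, including those that nearly vanish on the data. The proof starts from the max–min argument used by Zhang (2002).

**Lemma 3.** *Let $\hat Q_i=B(X_i,\hat\pi_i)R$. If $\kappa/\log n\to\infty$, then $\|\hat Q-Q\|=o_p(1)$.*

*Proof.* Condition on the design and consider a chain $1,\dots,\ell$. By symmetry, suppose $\pi_j$ is nondecreasing. Let $\xi_j=A_j-\pi_j$, and let bars denote averages over intervals. The nondecreasing fit is $\pi_j^\uparrow=\max_{s\le j}\min_{u\ge j}\bar A_{[s,u]}$. For any $h\ge0$ with $1\le j-h$ and $j+h\le\ell$,

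$$\pi_{j-h}+\min_{u\ge j}\bar\xi_{[j-h,u]}\le\pi_j^\uparrow\le\pi_{j+h}+\max_{s\le j}\bar\xi_{[s,j+h]}.$$

Apply Doob's inequality on dyadic ranges of interval lengths. The maximum squared average of $\xi$, over intervals with one fixed endpoint and length at least $h+1$, then has mean at most $C/(h+1)$. Hence

$$E\operatorname{dist}^2(\pi_j^\uparrow,[\pi_{j-h},\pi_{j+h}])\le C/(h+1).\tag{11}$$

The nonincreasing fit is $\pi_j^\downarrow=\min_{s\le j}\max_{u\ge j}\bar A_{[s,u]}$. Initial averages of $\pi$ are at most $\bar\pi_{[1,\ell]}$ and final averages are at least that large. Therefore

$$\min_{s\le j}\bar\xi_{[s,\ell]}\le\pi_j^\downarrow-\bar\pi_{[1,\ell]}\le\max_{u\ge j}\bar\xi_{[1,u]}.$$

The same maximal inequality gives $E\sum_j(\pi_j^\downarrow-\bar A_{[1,\ell]})^2\le C\log n$. Thus the combined, clipped fit differs from $\pi^\uparrow$ by at most $C\log n$ in expected sum of squares.

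Let $q(p)$ be an entry of $B(x,p)R$. It is $C\kappa^{-1/2}$-Lipschitz, and it is monotone on each of at most $S$ intervals partitioning $[0,1]$. These intervals cut the chain into at most $S$ stretches. Define $h_j$ as in Lemma 2 separately on each stretch. Then

$$|q(\pi_j^\uparrow)-q(\pi_j)|\le|q(\pi_{j+h_j})-q(\pi_{j-h_j})|+C\kappa^{-1/2}\operatorname{dist}(\pi_j^\uparrow,[\pi_{j-h_j},\pi_{j+h_j}]).$$

Square and sum, using (11) and Lemma 2. Passing from $i^*$ to $i$ costs $C/\kappa$ by (10). We obtain

$$E[\|\hat Q-Q\|^2\mid\text{design}]\le C\epsilon\|Q\|^2+\frac{C\log n}{\epsilon\kappa}.$$

Take $\epsilon=(\log n/\kappa)^{1/2}$ and use (9). ∎

**Lemma 4.** *If $\kappa/\log n\to\infty$, then for $c_i=|Q_i|^2$ and for $c_i=1/n$,*

$$\sum_ic_i\big\{|(\hat W_i-W_i)\Pi_i^{1/2}|^2+|(\hat\Lambda_i-\Lambda_i)\Pi_i^{1/2}|^2\big\}=o_p(1).$$

*Proof.* The conditional arguments of Lemmas 1 and 3 also apply when one fold is treated as the sample. With $w_i=\hat Q_i'$, they give $\sum w_i\hat D_iR=I_d/2+o_p(1)$ and $\sum w_i\hat\rho_i=O_p(1)$ on that fold. Each pilot $\beta^\circ$ therefore satisfies $\beta^\circ-\beta=O_p(\kappa^{-1/2})$.

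For $k=0,1,2$, the moment $E[1\{A=a\}Y^k\mid X,Z]$ is the integral of a bounded function over $(0,\pi)$ or $(\pi,1)$. It is thus Lipschitz in $\pi$. Let $e_i$ be the sum of the absolute differences between these six moments at $i$ and their averages over the window of $i^*$. By (4), its mean given the design is at most $C(m^{-1/2}+\tau_{i^*}+|\pi_{i^*}-\pi_i|)$. Since $\sum c_i=O_p(1)$ and $c_i\le C/\kappa$, (10) yields $\sum c_ie_i=O_p(m^{-1/2}+m/\kappa)=o_p(1)$.

We also have $p_{ai}|\hat\sigma_{ai}^2-\sigma_{ai}^2|\le Ce_i$. If $e_i\ge p_{ai}/2$, this follows from clipping. Otherwise, both empirical moments within arm $a$ have error at most $Ce_i/p_{ai}\le C$, which again implies it. By the Lipschitz representation of $W$ and $\Lambda$ in the preliminaries, the expression in braces is at most $C(e_i+|\beta^\circ-\beta|)$. ∎

**Lemma 5.** *For each target, $\mathcal V\ge c$ at all laws in $\mathcal M(L)$ with nonsingular $G$.*

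*Proof.* For $t\in\mathbb R^d$, let $s=(Bt)'N^{-1}\Pi(A)(Y\mathbf 1-\mu)$. Then $Es^2\le C|t|^2$, $E[\rho s\mid X,Z]=Mt$ and $E[Us]=(E\mathbf 1'Mt,0,0')'$. Consequently $E[\phi s]=\Psi_\nu'E[Us]+\Psi_\beta't$. By linearity, this is the value of the target when $\beta$ is replaced by $t$.

Choose $t$ to represent the potential outcome means $0$ and $v^S$. Then $\zeta=1$ and $\theta_{\rm ATU}\ge\theta_{\rm ATE}=1/(S+1)$. Also $\theta_{\rm ATT}\ge(E\pi)^S/(S+1)$ and $|\theta_{\rm ASG}|\ge E[\pi(1-\pi)]/(S+1)$. By (4), $E\pi\ge1/L$ and $E[\pi(1-\pi)^2]\ge L^{-1}E(1-\pi)^2\ge L^{-3}$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 6.** *Under the conditions of Proposition 1, suppose $t'\mathcal It+|r|^2=O(1/n)$, and let $s=t'\psi+r'\tilde U$. For large $n$ there is $P^+\in\mathcal M(2L)$ with coefficient $\beta+t$ and $\kappa(P^+)/\kappa(P_n)\to1$. Its observed-data density relative to $P_n$ is $1+g$, where $\sup|g|\to0$ and $nE(g-s)^2\to0$.*

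*Proof.* Put $\epsilon=|t|+|r|\to0$ and $\Delta=|Bt|+|r|$, so that $E\Delta^2=O(1/n)$. Write $s=s_0+s_1$, where $s_0=E[s\mid X,Z]=O(|r|)$. Tilt the law of $(X,Z)$ by $1+s_0$. The other part,

$$s_1=t'\psi+(r_Y\theta_{\rm MTE}+r_A)(A-\pi-\lambda_A'\rho),$$

is affine in $Y$ within each arm and depends on $Z$ only through $p=\pi$. Below we fix $x$ and regard all conditional quantities as functions of $p\in(0,1)$.

*Propensity score.* Set $k(p)=E[s_1(A-p)\mid p]=p(1-p)h(p)$, where

$$h=-t'B'W\Pi\dot\mu+(r_Y\theta_{\rm MTE}+r_A)(1+\lambda_A'\Pi\dot\mu).$$

Moments of order at most two in arm $a$, truncated or not, are averages of bounded functions over an interval of length $p_a$. They are locally Lipschitz, with derivative $O(1/p_a)$. Hence $|h|\le C\Delta$, $p(1-p)|\dot h|\le C\epsilon$ and $|\dot k|\le C\epsilon$. The map $p\mapsto p^+=p+k(p)$ is an increasing bijection of $(0,1)$, so the new propensity score $\pi^+$ is monotone in $Z$.

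*Observed outcomes.* Define

$$u_a=p_a^{-1}\big(p_a^+-p_a,\ [M(p^+)(\beta+t)-M(p)\beta]_a\big)',$$

$$\Xi_{a,T}=E[1\{|Y|\le T\}(1,Y)'(1,Y)\mid A=a,p],\qquad g_a=1\{|y|\le T\}(1,y)\Xi_{a,T}^{-1}u_a.$$

By (4), the eigenvalues of $\Xi_{a,\infty}$ lie in $[c,C]$, and $|\Xi_{a,T}-\Xi_{a,\infty}|\le C/T^2$. Since $M=\Pi B$ and $p_a^+/p_a=1+(2a-1)p_{1-a}h$, we have $|u_a|\le C\Delta$ and $p_a|\dot u_a|\le C\epsilon$. For large $T$ it follows that

$$|g_a|+p_a|\dot g_a|\le CT\epsilon.\tag{12}$$

Let $F_1=\int_0^pf_1\,dv$ and $F_0=\int_p^1f_0\,dv$ be the subdensities of $Y$ in the two arms. By construction, $F_a^+=F_a(1+g_a)$ has mass exactly $p_a^+$ and first moment exactly $[M(p^+)(\beta+t)]_a$.

*Potential outcomes.* For almost every $p$, define $f_a^+$ by

$$(1+\dot k)f_a^+(y\mid p^+)=(2a-1)\dot F_a^+=f_a(y\mid p)(1+g_a)+(2a-1)F_a\dot g_a.$$

Condition (I) gives $F_a\le C_Tp_af_a(y\mid p)$ for $|y|\le T$. Let $T\to\infty$ so slowly that $TC_T\epsilon\to0$. By (12), $f_a^+(y\mid p^+)=(1+o(1))f_a(y\mid p)$ uniformly.

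Differentiating the mass and moment identities shows that $f_a^+(\cdot\mid v)$ is a probability density with mean $b(x,v)'(\beta_a+t_a)$. Generate $Y_0,Y_1$ from these densities, independently of each other and of $Z$ given $(X,V)$. The resulting law satisfies (1)–(3) and the first three conditions in (4) with constant $2L$. Its observed density ratio is $1+g=(1+s_0)(1+g_A)$, so $\sup|g|\to0$.

Further, $p_a^+/p_a\to1$ uniformly and $E|B(X,\pi^+)-B(X,\pi)|^2=O(1/n)=o(\lambda_{\min}(G))$. Both $G$ and $E[B'B]$ thus change by factors $1+o(1)$ as quadratic forms. This proves the last condition in (4) and the claim about $\kappa$.

*Score.* Let $u_a^0=E[s_1(1,Y)'\mid A=a,p]$. In arm $a$ we have $s_1=(1,Y)\Xi_{a,\infty}^{-1}u_a^0$. Since $E[s_1\rho\mid p]=Mt$, we also have $E[s_1\mathbf y\mid p]=Mt+k\dot M\beta$. Taylor's formula now gives

$$|u_a-u_a^0|\le Cp_a^{-1}(k^2+|k||t|)\le C\epsilon\Delta.$$

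Therefore $E(g_A-s_1)^2\le C(\epsilon^2+T^{-2})E\Delta^2=o(1/n)$. Finally, $E(s_0g_A)^2=o(1/n)$. ∎

## Proof of Proposition 1

In Lemma 6, $Eg=Es=0$ and $\operatorname{var}(\sum g_i^2)\le(\sup g^2)\,nEg^2\to0$. Hence

$$\sum_i\log(1+g_i)=\sum_is_i-\tfrac n2Es^2+o_p(1).$$

Since $\sum E|R\psi_i|^4\le C/\kappa$ and $E|\tilde U|^4\le C$, Lyapunov's theorem and Lemma 5 give

$$(n\mathcal I)^{-1/2}\sum_i\psi_i\Rightarrow N(0,I_d),\qquad (n\mathcal V)^{-1/2}\sum_i\phi_i\Rightarrow N(0,1).\tag{13}$$

These limits use only (4) and $\kappa\to\infty$.

For $\beta$, choose $t=(n\mathcal I)^{-1/2}h$ and $r=0$. For a target, choose $(t,r)=h(\mathcal I^{-1}\omega,\Psi_\nu)/\sqrt{n\mathcal V}$, which is admissible by Lemma 5 and gives $s=h\phi/\sqrt{n\mathcal V}$. The change in $\nu$ is $E[Ug]=Jt+E[\tilde U\tilde U']r+o(n^{-1/2})$. The change in $\theta$ is therefore $h\sqrt{\mathcal V/n}+o(n^{-1/2})$.

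In both cases the log likelihood ratio is $h'\xi_n-|h|^2/2+o_p(1)$, with $\xi_n$ asymptotically standard normal, and the normalized parameter shift tends to $h$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that these properties imply the asserted inequality. ∎

## Proof of Proposition 2

In each cell, the entries of $Bt$ are affine in $\pi$, whose variance is of order $\delta^2$. Thus $\lambda_{\min}(G)\ge c\delta^2$, and $\mathcal V=O(\delta^{-2})$.

Let $r(x,p)$ be the regressor vector of PDB, which contains $1,x,p,xp,p^2$, and let $\Omega=E[rr']$. For a target $w'\gamma$, both versions of their influence function equal $w'\Omega^{-1}rY$ plus a function of $(A,X,Z)$. Conditioning on $(A,X,Z)$ shows that, for every $u\ne0$, the variance is at least

$$L^{-1}w'\Omega^{-1}w\ge\frac{(w'u)^2}{L\,u'\Omega u}.$$

Because $X$ is binary, we may choose $u$ with $r(x,p)'u=(p-\bar\pi(x))^2$. Then $u'\Omega u=\delta^4EZ^4$, and $w'u$ is the target computed from the MTE $2(v-\bar\pi(x))$. The slope is $2$. The ATT tends to $-E\bar\pi^2/E\bar\pi<0$, and the ATU tends to $E(1-\bar\pi)^2/E(1-\bar\pi)>0$. The ASG therefore also has a nonzero limit. ∎

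## Proof of Proposition 3

Put $w_i=RH_i=\hat Q_i'\hat W_i$ and $w_i^0=Q_i'W_i$. The array $w$ is cross-fitted, with $\bar w=C\kappa^{-1/2}$ and $m\bar w\to0$. Lemmas 3 and 4 give $\|w\|=O_p(1)$ and $\|(w-w^0)\Pi^{1/2}\|=o_p(1)$. By Lemma 1, the Cauchy–Schwarz inequality and (9),

$$\sum_iw_i\hat\rho_i=\sum_iw_i^0\rho_i+o_p(1)=R\sum_i\psi_i+o_p(1),$$

$$nR\hat{\mathcal I}R=\sum_iw_i\Pi_iQ_i+O_p(\kappa^{-1/2})=nR\mathcal IR+o_p(1).$$

The eigenvalues of $nR\mathcal IR$ lie in $[c,C]$. Substituting in the identity $R^{-1}(\hat\beta-\beta)=(nR\hat{\mathcal I}R)^{-1}\sum_iw_i\hat\rho_i$ and using (13) proves both claims. ∎

## Proof of Proposition 4

Apply Lemma 1 with $w_i=\hat\Lambda_i/\sqrt n$, and Lemma 4 with $c_i=1/n$. They give

$$n^{-1/2}\sum_i\hat\Lambda_i\hat\rho_i=n^{-1/2}\sum_i\Lambda_i\rho_i+o_p(1),$$

$$\sqrt n\hat JR=n^{-1/2}\sum_i\Lambda_i\Pi_iQ_i+o_p(1)=\sqrt nJR+o_p(1).$$

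Also $\sqrt nJR=O(1)$ by Cauchy–Schwarz, and $R^{-1}(\hat\beta-\beta)=O_p(1)$. Hence

$$\hat\nu-\nu=n^{-1}\sum_i\tilde U_i+J(\hat\beta-\beta)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

Since $\Psi$ is affine in $\beta$, its expansion has no term quadratic in $\hat\beta-\beta$. Thus

$$\hat\theta-\theta=n^{-1}\sum_i\Psi_\nu'\tilde U_i+\omega'(\hat\beta-\beta)+o_p(n^{-1/2}).$$

Proposition 3, Lemma 5 and (13) give the expansion and the normal limit.

For the variance, $\hat\Psi_\beta-\Psi_\beta=O_p(n^{-1/2})$ and $\hat\Psi_\nu-\Psi_\nu=o_p(1)$. Therefore $\sqrt nR(\hat\omega-\omega)=o_p(1)$, and $\hat\omega'\hat{\mathcal I}^{-1}\hat\omega=\omega'\mathcal I^{-1}\omega+o_p(\mathcal V)$. Lemmas 1 and 4, consistency of $\hat\beta$ and the conditional Markov inequality give $n^{-1}\sum_i|\hat U_i-\hat\nu-\tilde U_i|^2=o_p(1)$. Since $\tilde U$ has bounded fourth moments, the first term of $\hat{\mathcal V}$ is consistent as well. ∎

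## Proof of Proposition 5

### A family of laws

Let $X$ be uniform on $\mathcal X$ and independent of everything else, and let $Z\sim U(0,1)$. Set

$$q(p)=\prod_{l=1}^S\Big(p-\frac l{2S}\Big),\qquad \pi^0(z)=\frac{\lceil Sz\rceil}{2S}.$$

Let $\eta\ge0$ be small, nondecreasing, and zero for $z\le1-1/(2S)$. Put $\pi=\pi^0$ where $\eta=0$. Elsewhere let $\pi>1/2$ solve $q(\pi)=\eta$, which is possible since $\dot q\ge c$ on $[1/2,1]$. Then $\pi$ is nondecreasing, lies in $[1/(2S),2/3]$, and satisfies $q(\pi)=\eta$ everywhere.

With $\bar p=E\pi^0$, associate to each target a nonzero vector $\chi$:

| $\zeta$ | ATE | ATT | ATU | ASG |
|---|---|---|---|---|
| $(S+1)(-1,1)$ | $(-q(0),q(1))$ | $(-q(0)/\bar p,0)$ | $(0,q(1)/(1-\bar p))$ | $\chi_{\rm ATT}-\chi_{\rm ATU}$ |

Let $(s_0,s_1)=\sqrt2\chi/|\chi|$. For a small scalar $t\ge0$, take $Y_a\in\{-1,1\}$ and choose $\beta$ so that $\mu_a(p)=ts_aq(p)$. This defines a law $P_{\eta,t}\in\mathcal M(L)$. Since $EY_0=\mu_0(0)$, $EY_1=\mu_1(1)$ and $EY=O(t\sup\eta)$,

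$$\theta(P_{\eta,t})=t\{\sqrt2|\chi|+O(\sup\eta)\}.\tag{14}$$

For $z\in\mathbb R^d$, write the $a$th entry of $Bz$ as

$$g_a(x)q(p)+h_a(x,p),\qquad \deg_ph_a<S.\tag{15}$$

On $\{\eta=0\}$, each of the $S$ roots of $q$ has probability at least $1/(2S)$. In coefficient norms, this gives $|h_a|^2\le Cz'Gz$. The triangle inequality then gives $|g_a|^2E\eta^2\le Cz'Gz$. Hence, for some $c_0>0$,

$$\kappa(P_{\eta,t})\ge c_0\,nE\eta^2.\tag{16}$$

Now let $K=\lfloor\frac14\log_4n\rfloor$. For $1\le j\le K$, put

$$w_j=n^{-1/4}4^{-j},\qquad e_j(z)=(nw_j)^{-1/2}1\{z>1-w_j\},\qquad \eta_u=\lambda\sum_ju_je_j.$$

Here $\lambda$ is fixed, and the $u_j$ are independent Bernoulli$(\alpha)$ variables with $\alpha\le1/2$. Then $\sup\eta_u\le2\lambda n^{-1/4}$. The matrix $\Gamma_{jl}=nE[e_je_l]=2^{-|j-l|}$ has eigenvalues in $[1/3,3]$, the range of its Toeplitz symbol. By (16),

$$\kappa(P_{\eta_u,t})\ge c_0\lambda^2\textstyle\sum_ju_j/3.\tag{17}$$

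Let $\mathbb P_t$ be the mixture of the laws $P_{\eta_u,t}^{\otimes n}$, and let $\mathcal D=(X_i,Z_i,A_i)_{i\le n}$. The law of $(u,\mathcal D)$ does not depend on $t$. At $t=0$ the outcomes are fair signs independent of $(u,\mathcal D)$. Thus

$$\mathcal L:=\frac{d\mathbb P_t}{d\mathbb P_0}=E\Big[\prod_i\{1+ts_{A_i}\eta_u(Z_i)Y_i\}\ \Big|\ \mathcal D\Big],$$

where only $u$ is integrated, over its posterior given $\mathcal D$.

Let $\mathcal E$ be the event that, for all $j$ and $a$, at most $(1+n^{-1/8})nw_j/2$ observations have $Z_i>1-w_j$ and $A_i=a$. These counts have means $nw_j\{1/2+O(n^{-1/4})\}$, and $nw_j\ge\sqrt n$. Chebyshev's inequality gives $P(\mathcal E^c)=O(Kn^{-1/4})$.

Let $\tilde u$ be a second posterior draw, independent of $u$ given $\mathcal D$. Integrating out the signs and using $s_0^2+s_1^2=2$,

$$E_0[\mathcal L^21_{\mathcal E}]=E\Big[1_{\mathcal E}\prod_i\{1+t^2s_{A_i}^2\eta_u(Z_i)\eta_{\tilde u}(Z_i)\}\Big]\le E\exp\{(1+n^{-1/8})t^2\lambda^2u'\Gamma\tilde u\}.\tag{18}$$

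Finally, fix $\mathcal J\subset\{1,\dots,K\}$ and the coordinates of $u$ outside $\mathcal J$. Let $f_1,f_0$ be the densities of $\mathcal D$ when the coordinates in $\mathcal J$ are all one or all zero. The product formula for Bernoulli likelihoods gives

$$\int f_1^2/f_0\le\exp\Big\{Cn\lambda^2E\Big(\sum_{j\in\mathcal J}e_j\Big)^2\Big\}\le e^{C\lambda^2|\mathcal J|}.\tag{19}$$

### (i) Efficiency threshold

Sufficiency is Proposition 4. For necessity, pass to a subsequence with $k_n\le C_*K$, and suppose that $\tilde\theta$ has the stated property. Take $\alpha=1/2$ and $\lambda^2=12C_*/c_0$. Constants in this part may depend on $\lambda$. By (17), the laws belong to $\mathcal M_n(k_n)$ with prior probability tending to one.

Set $t^{-2}=\lambda^2E[u'\Gamma u]\asymp K$. Changing one coordinate of $u$ changes $u'\Gamma u$ by at most $6$, so its variance is $O(K)$. Hence

$$t^2nE\eta_u^2=t^2\lambda^2u'\Gamma u\to1\quad\text{in prior probability}.\tag{20}$$

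We next compute $\mathcal V$ under $P_{\eta_u,0}$ and $P_{\eta_u,t}$. As $t\to0$, we have $\mathcal I=(1+o(1))G$. The support of $\eta_u$ has vanishing probability, so by Cauchy–Schwarz the cross terms in (15) are negligible. Uniformly in $z$,

$$z'Gz=(1+o(1))\sum_a\big\{\tfrac12E[g_a(X)^2]\,E\eta_u^2+E[p_ah_a^2]\big\},$$

$$\omega'z=\sum_a\{\chi_aEg_a(X)+o(|g_a|)+O(|h_a|)\}.$$

Here $E[p_ah_a^2]\ge c|h_a|^2$ and $E\eta_u^2\to0$. Maximizing $(\omega'z)^2/z'Gz$ therefore gives $\mathcal V\sim2|\chi|^2/E\eta_u^2$.

Convergence along all sequences is uniform, so it passes to mixtures. By (14) and (20), the statistic $T=\tilde\theta/(\sqrt2|\chi|t)$ converges to $N(0,1)$ under $\mathbb P_0$ and to $N(1,1)$ under $\mathbb P_t$. For bounded continuous $\varphi$,

$$\{E_t[\varphi(T)1_{\mathcal E}]\}^2\le E_0[\varphi(T)^2]\,E_0[\mathcal L^21_{\mathcal E}].$$

Let $n\to\infty$, and then let $\varphi(x)$ increase to $e^x$. This yields

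$$\liminf_nE_0[\mathcal L^21_{\mathcal E}]\ge e.\tag{21}$$

On the other hand, the exponent in (18) is bounded. By (20) it equals $1-\Delta+o_p(1)$, where

$$\Delta=\tfrac12t^2\lambda^2(u-\tilde u)'\Gamma(u-\tilde u),\qquad c|u-\tilde u|^2/K\le\Delta\le C.$$

Apply (19) with $\mathcal J=\{j\}$. Revealing the other coordinates $u_{-j}$ can only reduce the expected posterior variance, so

$$E(u_j-\tilde u_j)^2\ge2E\operatorname{var}(u_j\mid\mathcal D,u_{-j})=E\int\frac{f_0f_1}{f_0+f_1}\ge E\Big(1+\int\frac{f_1^2}{f_0}\Big)^{-1}\ge c.$$

The middle inequality is Cauchy–Schwarz. Thus $E\Delta\ge c$. Since $\Delta$ is bounded, (18) gives $\limsup_nE_0[\mathcal L^21_{\mathcal E}]<e$, contradicting (21).

### (ii) Lower bound on the rate

Take $\lambda=1$ and $\alpha=C_1k_n/K$, with $C_1=\max(400,6/c_0)$. Suppose first that $\alpha\le1/2$. By (17) and Chebyshev's inequality, $\kappa\ge k_n$ with prior probability at least $0.99$.

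Let $\hat u_{\mathcal J}$ be the posterior probability that $u_j=1$ for all $j\in\mathcal J$. Reveal the other coordinates and apply Jensen's inequality. The conditional mixture density is at least $(1-\alpha)^{|\mathcal J|}f_0$, so (19) gives

$$E\hat u_{\mathcal J}^2\le E\int\frac{\alpha^{2|\mathcal J|}f_1^2}{(1-\alpha)^{|\mathcal J|}f_0}\le(C\alpha^2)^{|\mathcal J|}.$$

For any shift $l$, with out-of-range coordinates set to zero, Cauchy–Schwarz then gives

$$E\prod_{j\in\mathcal J}u_j\tilde u_{j+l}=E[\hat u_{\mathcal J}\hat u_{\mathcal J+l}]\le(C\alpha^2)^{|\mathcal J|}.$$

Now $u'\Gamma\tilde u=\sum_{l\in\mathbb Z}2^{-|l|}\sum_ju_j\tilde u_{j+l}$, and $\sum_l2^{-|l|}=3$. Apply Jensen's inequality over $l$ in (18) and expand the product. For $t\le1$,

$$E_0[\mathcal L^21_{\mathcal E}]\le\max_lE\prod_j\{1+(e^{6t^2}-1)u_j\tilde u_{j+l}\}\le\exp(CK\alpha^2t^2).$$

Choose $t=c\min(1,\sqrt K/k_n)$ with $c$ small. In the present range of $k_n$, this has the order of $r_n$. Since $\mathcal E$ has the same probability under both mixtures, their total variation distance is at most

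$$P(\mathcal E^c)+\tfrac12\{E_0[\mathcal L^21_{\mathcal E}]-P(\mathcal E)\}^{1/2}\le0.1$$

for large $n$.

If instead $\alpha>1/2$, then $r_n\asymp k_n^{-1/2}$. Use the single function $\eta=\{2Sk_n/(c_0n)\}^{1/2}1\{z>1-1/(2S)\}$, which is small when $c_*$ is small. By (16), $\kappa\ge k_n$. With $t=ck_n^{-1/2}$, the likelihood ratio has second moment at most $(1+2t^2E\eta^2)^n\le e^{2c^2/c_0}$. The total variation distance is again at most $0.1$ for small $c$.

In either case, (14) shows that the target is zero under one hypothesis and at least $t|\chi|$ under the other. For any estimator, the two probabilities of an error of at least $t|\chi|/2$ sum to at least $0.9$. Removing the prior mass outside $\mathcal M_n(k_n)$ costs at most $0.02$. One of the probabilities therefore exceeds $1/3$.

### (iii) Upper bound for the linear model

Fix a small $\epsilon>0$, depending only on $L$ and $\mathcal X$. On each chain, define $h_j$ as in Lemma 2, and let $\check\pi_j$ be the average of $A$ over $[j-h_j,j+h_j]$. Let $\check\beta$ be (8) with $H_i=B(X_i,\check\pi_{i^*})'$, projected on $\{|\beta|\le L\}$.

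Along subsequences where $\kappa/\sqrt{\log n}$ is bounded, the projection already gives the required rate. We may thus assume $\kappa/\sqrt{\log n}\to\infty$.

Write $\xi_j=\check\pi_j-E[\check\pi_j\mid\text{design}]$. Since $B$ is affine in $p$,

$$w_i:=RH_i=\bar Q_i'+\xi_{i^*}R\dot B_i',$$

where $\bar Q_i$ averages $Q_j$ over the interval defining $\check\pi_{i^*}$. The entries of $Q_j$ are monotone along each chain. Lemma 2 and (10) give

$$\|\bar Q-Q\|^2\le C\epsilon\|Q\|^2+C/\kappa,\qquad E\|\xi\|^2\le C\epsilon^{-1}\log n.$$

In particular, $\|w\|=O_p(1+\sqrt{\log n/\kappa})$.

The averaging matrix has row sums one. If row $j$ uses column $l$, then $d_j/2\le d_l\le3d_j/2$. Column $l$ therefore has at most $1+4\epsilon d_l$ nonzero entries, each at most $1/\max(1,2\epsilon d_l/3)$. The column sums, and hence the operator norm, are bounded. Taking variances given the design yields

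$$\sum_i\xi_{i^*}R\dot B_i'\Pi_iQ_i=O_p(\kappa^{-1/2}\|Q\|)=o_p(1).$$

By Lemma 1,

$$\sum_iw_i\hat D_iR=\sum_i\bar Q_i'\Pi_iQ_i+O_p\Big(\kappa^{-1/2}+\frac{\sqrt{\log n}}\kappa\Big),\qquad \sum_iw_i\hat\rho_i=O_p\Big(1+\sqrt{\frac{\log n}\kappa}\Big).$$

By (9), the first matrix is within $C\sqrt\epsilon+o_p(1)$ of $I_d$. Choose $\epsilon$ so that $C\sqrt\epsilon\le1/2$. The inverse is then bounded in probability, and

$$|\check\beta-\beta|=O_p\big(\kappa^{-1/2}+\sqrt{\log n}/\kappa\big).$$

Finally, $\Psi(n^{-1}\sum_iU_i,\check\beta)$ has error $O_p(n^{-1/2}+|\check\beta-\beta|)=O_p(r_n)$. ∎
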